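\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\ro}{\mathrm{o}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Tracy-Widom distribution for the largest eigenvalue\\ of the elliptical model via convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ding and Xie that the largest eigenvalue of a sample covariance matrix with elliptical data $\mathbf y_i=\xi_iT\mathbf u_i\in\mathbb R^p$, $1\le i\le n$, has Tracy-Widom fluctuations around its random spectral edge. As in their work, $p$ and $n$ are comparable, the spectrum of $T^*T$ is bounded above and below, $\xi_i^2$ is bounded with a power law at its upper endpoint, and the edge is regular uniformly in $n$. We place the matrix in a one-parameter family along which the largest eigenvalue is convex. Three members of the family are exactly Gaussian given their weights, and they determine the limit. This replaces the local law and the Green function comparison of the original proof. An appendix derives the Gaussian case, which the original proof quotes, from published results. We also correct a factor $(p/n)^{2/3}$ in the normalization.
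\end{abstract}

\section{Introduction}

The largest eigenvalue of a sample covariance matrix $Q=\sum_{i=1}^n\mathbf y_i\mathbf y_i^*$ is the basic statistic for deciding whether a principal component carries a signal. When $\mathbf y_i\in\mathbb R^p$ is a linear image of a vector with independent entries, this eigenvalue is asymptotically Tracy-Widom (TW) under moment and regularity conditions; see \cite{BPZ,EK07,FJ,J,LS}.

This paper concerns the elliptical model
\begin{equation}\label{eq_model}
\mathbf y_i=\xi_iT\mathbf u_i,\qquad Q=\sum_{i=1}^n\xi_i^2\,T\mathbf u_i\mathbf u_i^*T^*.
\end{equation}
The $\mathbf u_i$ are uniform on the unit sphere of $\mathbb R^p$, the radii $\xi_i$ have a common law, and all these variables are independent. The matrix $\Sigma=T^*T$ is deterministic. For a fixed small $\tau>0$ we require
\begin{equation}\label{eq_dim}
\tau\le\phi:=p/n\le\tau^{-1}.
\end{equation}

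El Karoui \cite{EK09} described the global spectrum of $Q$ by two coupled equations. Wen, Xie, Yu and Zhou \cite{WXYZ} obtained the TW law for nearly constant radii. The recent papers \cite{CL,MFM,MYZ} obtain it for general observations with concentrated quadratic forms, a hypothesis under which the lengths of the observations are again nearly constant. For radii with a fixed nondegenerate law the result is due to Ding and Xie \cite{DX}. They quote the TW law for Gaussian columns and transfer it to $Q$ through an optimal local law and a fourth order Green function comparison in the manner of \cite{BX}.

We show that the transfer needs no estimate on resolvents or eigenvectors. Multiply the $i$-th term of $Q$ by $W_i^t$, where $W_i$ is a ratio of two independent chi-square variables with $p$ degrees of freedom. The largest eigenvalue is then a convex function of $t$. For $t=-1,1,2$ the columns are exact scale mixtures of Gaussian vectors, so the Gaussian theorem gives the same TW limit at all three points. A random convex function with the same square integrable law at three points is constant between them. The limit at $t=0$ follows.

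Section \ref{sec_main} states the assumptions and the theorem. Section \ref{sec_prelim} describes the edge and states the Gaussian input. Section \ref{sec_proof} contains the convexity argument. Appendix \ref{sec_app} establishes the Gaussian input in the generality that is needed here and in \cite{DX}.

\section{Definitions and main results}\label{sec_main}

\subsection{The model and asymptotic laws}

The law of the nonzero eigenvalues of $Q$ depends on $T$ only through the spectrum of $\Sigma$. We therefore take $T=\Sigma^{1/2}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$.

\begin{assumption}\label{assum_model}
In addition to \eqref{eq_model} and \eqref{eq_dim}, we have $\tau\le\sigma_p\le\dots\le\sigma_1\le\tau^{-1}$. The $\xi_i^2$ have a fixed law $F$ on $(0,l]$, and $\PP(l-\xi_i^2\le x)\asymp x^{d+1}$ as $x\downarrow0$, for some $d>-1$.
\end{assumption}

Let $\mathcal M$ be the class of finite, compactly supported measures on $[0,\infty)$ that are not concentrated at $0$. For $\mu\in\mathcal M$ write $\|\mu\|=\max\operatorname{supp}\mu$.

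\begin{definition}[Self-consistent equations]
For $\mu,\nu\in\mathcal M$, with $\mu$ of mass one, and for $z\in\mathbb C_+$, consider
\begin{equation}\label{eq_system}
m_1=\int\frac{s\,\rd\mu(s)}{-z(1+sm_2)},\qquad
m_2=\int\frac{s\,\rd\nu(s)}{-z(1+sm_1)},\qquad
m=\int\frac{\rd\mu(s)}{-z(1+sm_2)}.
\end{equation}
\end{definition}

This system has a unique solution in $\mathbb C_+^3$. The functions $m_1,m_2$ are Stieltjes transforms of finite measures on $[0,\infty)$, and $m$ is that of a probability measure $\rho$ on $[0,\infty)$; see \cite{CH}. We call $\sup\operatorname{supp}\rho$ the \emph{edge} of $(\mu,\nu)$. Values of $m_1,m_2$ at the edge are limits from the right. Put
\[
\mu_n=\frac1p\sum_{i=1}^p\delta_{\sigma_i},\qquad
\nu_n=\frac1p\sum_{j=1}^n\delta_{\xi_j^2},\qquad
\nu_{n,c}=\phi^{-1}F.
\]
Following \cite{DX}, let $\lambda_+$ be the edge of $(\mu_n,\nu_n)$, which is random. Let $L_+$ be the edge of $(\mu_n,\nu_{n,c})$, let $m_{1n,c},m_{2n,c}$ be the solution for this pair, and set
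\[
F_{p,c}(x,y)=\frac1p\sum_{i=1}^p\frac{\sigma_i}{-y+\phi^{-1}\sigma_i\int\frac{s}{1+sx}\,\rd F(s)}-x.
\]

\begin{assumption}\label{assum_edge}
We have $|1+\sigma_1m_{2n,c}(L_+)|\ge\tau$. If $d>1$, we also have $\vartheta\ge\phi^{-1}+\tau$, where
\[
\vartheta=\frac{\phi^{-1}}p\sum_{i=1}^p\frac{\sigma_i^2\upsilon_1}{(L_+-\sigma_i\upsilon_2)^2},\qquad
\upsilon_1=\phi^{-1}\!\int\frac{l^2s^2\,\rd F(s)}{(l-s)^2},\qquad
\upsilon_2=\phi^{-1}\!\int\frac{ls\,\rd F(s)}{l-s}.
\]
\end{assumption}

\subsection{Main results}

Let $\lambda_1$ denote the largest eigenvalue and $F_1$ the type-1 TW distribution function. Define $\gamma_0$ by
\begin{equation}\label{eq_gamma0}
\gamma_0^3=\frac{-2\partial_yF_{p,c}(m_{1n,c}(L_+),L_+)}{\partial_x^2F_{p,c}(m_{1n,c}(L_+),L_+)}
\left(\phi^{-1}\int\frac{s\,\rd F(s)}{L_+(1+sm_{1n,c}(L_+))^2}\right)^2.
\end{equation}

\begin{theorem}\label{thm_main}
Under Assumptions \ref{assum_model} and \ref{assum_edge}, for every $x\in\mathbb R$,
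\[
\lim_{n\to\infty}\PP\big(\gamma_0p^{2/3}(\lambda_1(Q)-\lambda_+)\le x\big)=F_1(x).
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 2.8]{DX}, with two points to note.

First, the scale is printed there as $\gamma_0n^{2/3}$. The constant \eqref{eq_gamma0} belongs to the spectral distribution normalized by $p$, so the factor must be $p^{2/3}$. As a check, for $\Sigma=I$ and $F=\delta_1$ the formula gives
\[
\gamma_0p^{2/3}=p\,(\sqrt n+\sqrt p)^{-1}(n^{-1/2}+p^{-1/2})^{-1/3},
\]
which is Johnstone's scale \cite{J} for entries of variance $1/p$.

Second, the condition for $d>1$ is printed as $\phi^{-1}<\vartheta$. Both sides depend on $n$, and we read the inequality as uniform in $n$. We use it only to keep $1+lm_{1n,c}(L_+)$ away from zero. The original proof relies on the same uniform bound \cite[Lemma 3.2(3)]{DX}.
\end{remark}

The proof uses one fact about random matrices, the TW law for Gaussian columns (Theorem \ref{thm_gauss}). This is also the starting point of \cite{DX}. The required properties of the edge, which \cite{DX} takes from \cite{DXYZ}, are proved in the next section.

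\section{Preliminaries}\label{sec_prelim}

First, we express the edge as the minimum of a function of one variable. This is the method of Silverstein and Choi \cite{SC} and of Couillet and Hachem \cite{CH}, written in the variable of Voiculescu's $S$-transform \cite{V}. For $\mu\in\mathcal M$ let
\[
\psi_\mu(u)=\int\frac{su}{1-su}\,\rd\mu(s)=\sum_{k\ge1}u^k\int s^k\,\rd\mu(s),\qquad |u|<1/\|\mu\|.
\]
The coefficients are positive, so by Pringsheim's theorem $\psi_\mu$ has no analytic continuation through $1/\|\mu\|$. Let $\chi_\mu$ be the inverse of $\psi_\mu$ on $[0,1/\|\mu\|)$. For $\mu,\nu\in\mathcal M$, on the interval $(0,\bar w)$ where both inverses exist, put
\[
f(w)=f_{\mu,\nu}(w)=\frac{w}{\chi_\mu(w)\chi_\nu(w)}.
\]
With $K_\mu(u)=u\psi_\mu'(u)/\psi_\mu(u)$ we have
\begin{equation}\label{eq_logder}
\frac{wf'(w)}{f(w)}=1-\frac1{K_\mu(\chi_\mu(w))}-\frac1{K_\nu(\chi_\nu(w))}.
\end{equation}
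The law on $k\ge1$ with weights proportional to $u^k\int s^k\rd\mu$ has mean $K_\mu(u)$ and variance $uK_\mu'(u)>0$. Hence the right side of \eqref{eq_logder} starts from $-1$ and has a positive derivative. There are two cases.
\begin{itemize}
\item $f$ has a unique critical point $w_*$. It is the minimum point, and $f''(w_*)>0$.
\item $f'<0$ throughout. Then we set $w_*=\bar w$, which is finite because $f(w)\ge\|\mu\|\|\nu\|w$.
\end{itemize}
Taking limits in the second case, define
\[
L(\mu,\nu)=f(w_*),\qquad u_*=\chi_\nu(w_*),\qquad v_*=\chi_\mu(w_*).
\]
In the first case define also $\gamma(\mu,\nu)=\big(2/(f(w_*)^2f''(w_*))\big)^{1/3}$.

\begin{lemma}\label{lem_edge}
Let $\mu,\nu\in\mathcal M$, with $\mu$ a finitely supported probability measure. Then the edge of $(\mu,\nu)$ is $L=L(\mu,\nu)$, and $m_1(L)=-u_*$, $m_2(L)=-v_*$.
\end{lemma}

\begin{proof}
Put $u=-m_1$, $v=-m_2$ and $w(z)=-1-zm(z)=\int\frac{x}{z-x}\rd\rho(x)$. For large imaginary $z$ these are small, and \eqref{eq_system} reads
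\[
w=zuv=\psi_\mu(v)=\psi_\nu(u).
\]
Thus $1/f(w(z))=1/z$. The function $1/f$ is analytic with positive derivative on $[0,w_*)$. Its inverse continues $w$, $u=\chi_\nu(w)$ and $v=\chi_\mu(w)$ analytically to $z\in(L,\infty)$, with real values. So $\rho$ has no mass there, and $(w,u,v)\to(w_*,u_*,v_*)$ as $z\downarrow L$.

Suppose that $L\notin\operatorname{supp}\rho$. Then $w$ is analytic at $L$ and $w'(L)<0$. If $f'(w_*)=0$, this contradicts $f(w(z))=z$. Otherwise $u_*=1/\|\nu\|$, since $\mu$ has an atom at $\|\mu\|$ and so $\chi_\mu$ is defined on all of $[0,\infty)$. In that case $u=w/(z\chi_\mu(w))$ is analytic at $L$, and $u'(L)<0$ because $w/\chi_\mu(w)$ increases with $w$. Then $w\circ u^{-1}$ continues $\psi_\nu$ through $1/\|\nu\|$, which is impossible.
\end{proof}

Second, we formulate regularity of the edge. We may pass to subsequences when proving a limit theorem, so convergent sequences are enough.

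\begin{definition}\label{def_regular}
A sequence of pairs $(\alpha_n,\beta_n)$ in $\mathcal M$ \emph{converges regularly} to a pair $(\mu,\nu)$ in $\mathcal M$ if it converges weakly, $f_{\mu,\nu}$ has a critical point $w_0$, and
\[
\limsup_n\|\alpha_n\|\chi_\mu(w_0)<1,\qquad\limsup_n\|\beta_n\|\chi_\nu(w_0)<1.
\]
\end{definition}

In this situation $\psi_{\alpha_n}\to\psi_\mu$ uniformly on a complex disc of radius larger than $\chi_\mu(w_0)$, and likewise for $\beta_n$. So $f_{\alpha_n,\beta_n}\to f_{\mu,\nu}$ in $C^2$ near $w_0$. Since $f_{\mu,\nu}''(w_0)>0$, the function $f_{\alpha_n,\beta_n}$ has a critical point for large $n$, and
\begin{equation}\label{eq_cont}
w_*,\ u_*,\ v_*,\ L,\ \gamma\ \text{ of }(\alpha_n,\beta_n)\text{ converge to those of }(\mu,\nu).
\end{equation}

\begin{lemma}\label{lem_regular}
Under Assumptions \ref{assum_model} and \ref{assum_edge}, every subsequence has a further subsequence along which $(\mu_n,\nu_{n,c})$ converges regularly and $\gamma_0=\gamma(\mu_n,\nu_{n,c})$.
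\end{lemma}

\begin{proof}
Write $f,w_n,u_n,v_n$ for $f,w_*,u_*,v_*$ of this pair, and $\chi=\chi_{\nu_{n,c}}$. Choose the subsequence so that $(\mu_n,\nu_{n,c})\to(\mu,\nu)$ weakly, $u_n\to u_0\le1/l$ and $v_n\to v_0$. By Lemma \ref{lem_edge} and Assumption \ref{assum_edge}, $\sigma_1v_n\le1-\tau$. From $\tau v\le\psi_{\mu_n}(v)\le\sigma_1v/(1-\sigma_1v)$ we get
\[
\tau/\chi(w)\le f(w)\le\sigma_1(1+w)/\chi(w).
\]
Use the lower bound at $w_n$ and the upper bound at the point where $\chi(w)=1/(2l)$. This gives $L_+\asymp1$ and $u_0>0$.

We claim that $u_0<1/l$. Let $G(u)=\phi^{-1}\int\frac{s}{1-su}\rd F(s)$, so that $G(\chi(w))=f(w)\chi_{\mu_n}(w)$. Substitution gives
\begin{equation}\label{eq_curve}
F_{p,c}(-\chi(w),f(w))=0,\qquad\text{and hence}\qquad\chi'\,\partial_xF_{p,c}=f'\,\partial_yF_{p,c}.
\end{equation}
As $\partial_yF_{p,c}>0$, we have $\partial_xF_{p,c}<0$ on this curve for $w<w_n$. Letting $w\uparrow w_n$, we obtain
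\begin{equation}\label{eq_theta}
\frac1p\sum_{i=1}^p\frac{\sigma_i^2G'(u_n)}{(L_+-\sigma_iG(u_n))^2}\le1.
\end{equation}
Here $L_+-\sigma_iG(u_n)=L_+(1-\sigma_iv_n)\asymp1$, so $G'(u_n)=\rO(1)$. Suppose $u_0=1/l$. By Fatou's lemma $\int s^2(l-s)^{-2}\rd F<\infty$, which forces $d>1$. By dominated convergence $G'(u_n)-\upsilon_1\to0$ and $G(u_n)-\upsilon_2\to0$. Then \eqref{eq_theta} says that $\phi\vartheta\le1+\ro(1)$, against Assumption \ref{assum_edge}. This proves the claim.

It follows that $w_n$ is a critical point of $f$ for large $n$. Passing to the limit in \eqref{eq_logder} shows that $w_0=\psi_\nu(u_0)=\psi_\mu(v_0)$ is a critical point of $f_{\mu,\nu}$. Since $lu_0<1$ and $\limsup\sigma_1v_0<1$, the convergence is regular.

Finally, differentiating \eqref{eq_curve} once more at $w_n$ gives $-2\partial_yF_{p,c}/\partial_x^2F_{p,c}=2\chi'(w_n)^2/f''(w_n)$. The bracket in \eqref{eq_gamma0} equals $\psi_{\nu_{n,c}}'(u_n)/L_+=1/(L_+\chi'(w_n))$. Hence $\gamma_0^3=2/(L_+^2f''(w_n))$.
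\end{proof}

Third, we state the Gaussian input.

\begin{theorem}\label{thm_gauss}
Let $Z$ be a $p\times n$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries. Let $A=\operatorname{diag}(a_1,\dots,a_n)\ge0$ be deterministic, and put $\nu_A=p^{-1}\sum_j\delta_{a_j}$. If $(\mu_n,\nu_A)$ converges regularly along a sequence $n\to\infty$, then along that sequence
\[
\gamma(\mu_n,\nu_A)\,p^{2/3}\big(\lambda_1(\Sigma^{1/2}ZAZ^*\Sigma^{1/2})-L(\mu_n,\nu_A)\big)\Rightarrow F_1.
\]
\end{theorem}

This is the statement announced in \cite[Remark 2.9]{Y} and quoted in \cite[(4.5)]{DX} from Ding and Yang \cite{DY}. However, \cite[Corollary III.3]{DY} assumes that the $a_j$ are bounded below and that neither $\Sigma$ nor $A$ has isolated eigenvalues. Assumptions \ref{assum_model} and \ref{assum_edge} do not imply this. For that reason we derive Theorem \ref{thm_gauss} in Appendix \ref{sec_app}. A reader who grants it, as \cite{DX} does, can skip the appendix.

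\section{Main technical proofs}\label{sec_proof}

Let $R,R'$ be independent, with $pR$ and $pR'$ chi-square with $p$ degrees of freedom. Let $W_1,\dots,W_n$ be i.i.d.\ copies of $W=R/R'$, independent of the data. For $t\in\mathbb R$ set
\[
Q(t)=\sum_{j=1}^nW_j^t\,\mathbf y_j\mathbf y_j^*,\qquad
X_n(t)=\gamma_0p^{2/3}\big(\lambda_1(Q(t))-\lambda_+\big).
\]
Thus $Q(0)=Q$, and the centering and scale do not depend on $t$.

\begin{proposition}\label{prop_three}
Under Assumptions \ref{assum_model} and \ref{assum_edge}, $X_n(t)\Rightarrow F_1$ for each $t\in\{-1,1,2\}$.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
The function
\[
t\mapsto\lambda_1(Q(t))=\max_{\|\mathbf x\|=1}\sum_{j=1}^nW_j^t(\mathbf x^*\mathbf y_j)^2
\]
is a maximum of convex functions, so $X_n$ is convex. In particular
\begin{gather}
X_n(1)\le\tfrac13X_n(-1)+\tfrac23X_n(2),\label{eq_chord}\\
2X_n(1)-X_n(2)\le X_n(0)\le\tfrac12X_n(-1)+\tfrac12X_n(1).\label{eq_sandwich}
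\end{gather}
By Proposition \ref{prop_three} the vector $(X_n(-1),X_n(1),X_n(2))$ is tight. Let $(Y_{-1},Y_1,Y_2)$ be a subsequential limit in law. Each coordinate has law $F_1$, which has finite variance. By \eqref{eq_chord}, $Y_1\le\frac13Y_{-1}+\frac23Y_2$ almost surely. The two sides have the same mean, so they are equal. Taking second moments gives
\[
\E Y_1^2=\tfrac13\E Y_{-1}^2+\tfrac23\E Y_2^2-\tfrac29\E(Y_{-1}-Y_2)^2.
\]
The three second moments agree, and therefore $Y_{-1}=Y_2=Y_1$. This holds for every subsequential limit, so $X_n(-1)-X_n(1)$ and $X_n(2)-X_n(1)$ tend to zero in probability. By \eqref{eq_sandwich} so does $X_n(0)-X_n(1)$. Hence $X_n(0)\Rightarrow F_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_three}}

The three exponents were chosen because of the following factorization, proved in Section \ref{sec_factor}.

\begin{lemma}\label{lem_factor}
For each $t\in\{-1,1,2\}$ there is a positive random variable $V$, independent of $R$, such that
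\[
W^t\eqd RV,\qquad\E V=1+\rO(p^{-1}),\qquad\E(V-1)^4=\rO(p^{-2}).
\]
\end{lemma}

\begin{proof}[\bf Proof of Proposition \ref{prop_three}]
Fix $t$ and replace the $W_j^t$ by $R_jV_j$, where $(R_j,V_j)$ are i.i.d.\ copies of $(R,V)$, independent of the data. This does not change the law of $X_n(t)$. The vectors $\sqrt{R_j}\,\mathbf u_j$ are i.i.d.\ $\mathcal N(0,p^{-1}I)$. Taking them as the columns of $Z$, we have
\[
Q(t)=\Sigma^{1/2}ZAZ^*\Sigma^{1/2},\qquad A=\operatorname{diag}(\xi_1^2V_1,\dots,\xi_n^2V_n),
\]
with $Z$ independent of $A$.

It suffices to find, inside any subsequence, a further one along which the limit holds. By Lemma \ref{lem_regular} we may assume that $(\mu_n,\nu_{n,c})$ converges regularly to some $(\mu,\nu)$, with critical point $w_0$. The fourth moment bound and a union bound give $\max_j|V_j-1|\to0$ in probability. By the law of large numbers, $\nu_n$ and $\nu_A$ then tend weakly to $\nu$ in probability. Along a further subsequence these limits hold almost surely. In particular $\limsup\|\nu_A\|\le l$. So almost surely $(\mu_n,\nu_n)$ and $(\mu_n,\nu_A)$ also converge regularly to $(\mu,\nu)$, and $\gamma(\mu_n,\nu_A)/\gamma_0\to1$ by \eqref{eq_cont}. Theorem \ref{thm_gauss}, applied conditionally on $A$, gives
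\[
\gamma_0p^{2/3}\big(\lambda_1(Q(t))-L(\mu_n,\nu_A)\big)\Rightarrow F_1.
\]
Since $\lambda_+=L(\mu_n,\nu_n)$ by Lemma \ref{lem_edge}, it remains to show that
\begin{equation}\label{eq_shift}
L(\mu_n,\nu_A)-L(\mu_n,\nu_n)=\rO_{\PP}(p^{-1}).
\end{equation}
(For nearly constant radii, edge shifts of this kind are computed in \cite[Proposition 2.12]{MYZ}.)

Fix $b$ with $\chi_\nu(w_0)<b<1/l$. Taylor's formula in each $V_j$ gives, uniformly for $0\le u\le b$ and with probability tending to one,
\[
\psi_{\nu_A}(u)-\psi_{\nu_n}(u)=\sum_{k\ge1}ku^k\Delta_k+\rO\Big(\frac1p\sum_{j=1}^n(V_j-1)^2\Big),
\qquad\Delta_k=\frac1p\sum_{j=1}^n\xi_j^{2k}(V_j-1).
\]
The remainder is $\rO_{\PP}(p^{-1})$. By independence and Lemma \ref{lem_factor},
\[
\E|\Delta_k|\le l^k\Big(\frac np|\E V-1|+\frac{\sqrt n}p\sqrt{\E(V-1)^2}\Big)=\rO(l^k/p)
\]
uniformly in $k$. As $\sum_kk(lb)^k<\infty$, we conclude that $\sup_{[0,b]}|\psi_{\nu_A}-\psi_{\nu_n}|=\rO_{\PP}(p^{-1})$.

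Now $\psi_{\nu_n}'\ge\int s\,\rd\nu_n$, which has a positive limit. So the inverses $\chi_{\nu_A}$ and $\chi_{\nu_n}$ differ by $\rO_{\PP}(p^{-1})$, uniformly on a small fixed neighborhood of $w_0$. The same then holds for $f_{\mu_n,\nu_A}$ and $f_{\mu_n,\nu_n}$. By \eqref{eq_cont} both functions attain their minima in this neighborhood for large $n$, and \eqref{eq_shift} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem_factor}}\label{sec_factor}

Since $W\eqd W^{-1}$, we can take $V=1/R'$ for $t=\pm1$. For $t=2$ put $a=p/2$, so that $R\eqd\Gamma_a/a$, where $\Gamma_a$ is a gamma variable of shape $a$. Let $B$ have the $\mathrm{Beta}(a/2,a/2)$ law. We use two classical identities, in which the factors are independent:
\[
\Gamma_a^2\eqd4\,\Gamma_{a/2}\,\Gamma_{(a+1)/2},\qquad\Gamma_{a/2}\eqd\Gamma_aB.
\]
The first is Legendre's duplication formula, read as an equality of Mellin transforms. The second is the beta-gamma relation. Together they give $W^2\eqd RV$ with $V=4B\,\Gamma_{(a+1)/2}/(aR'^2)$.

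For every fixed integer $k$, of either sign,
\[
\E R^k=\frac{\Gamma(a+k)}{a^k\Gamma(a)}=1+\frac{k(k-1)}p+\rO(p^{-2}).
\]
In all three cases it follows that, for $0\le k\le4$,
\[
\E V^k=\frac{\E R^{tk}\,\E R^{-tk}}{\E R^k}=1+\frac{(2t^2-1)k^2+k}{p}+\rO(p^{-2}).
\]
The case $k=1$ is the bound on the mean. The moment $\E(V-1)^4$ is the fourth difference of this sequence in $k$, and the fourth difference of a quadratic vanishes. \qed

\appendix

\section{Proof of the Gaussian case}\label{sec_app}

The Gaussian matrix in Theorem \ref{thm_gauss} has the same eigenvalue law as a Wishart matrix with a random population covariance. We use this to reduce the theorem to the Wishart case.

\subsection{Quoted results and an auxiliary lemma}\label{sec_tools}

In this subsection $S$ and $A$ are deterministic positive semidefinite $N\times N$ matrices. Their empirical spectral distributions (ESDs) $(\alpha_N,\beta_N)$ converge regularly to $(\mu,\nu)$, with critical point $w_0$. The $N\times N$ matrix $Z$ has i.i.d.\ $\mathcal N(0,1/N)$ entries, and $O$ is an independent Haar orthogonal matrix. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S^{1/2}ZAZ^*S^{1/2}$, and put
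\[
L_N=L(\alpha_N,\beta_N),\qquad\gamma_N=\gamma(\alpha_N,\beta_N),\qquad C=A^{1/2}O^*SOA^{1/2}.
\]
We quote three results.

\medskip\noindent
\textbf{(F1) Wishart matrices} \cite[Theorems 2.9 and 2.11]{FJ}, extending \cite{LS}. \emph{If $A=I$, then $\gamma_NN^{2/3}(\lambda_1-L_N)\Rightarrow F_1$.}

In \cite{FJ} the edge is the value of $z_0(m)=-1/m+\int\frac{s}{1+sm}\rd\alpha_N(s)$ at a critical point $m_*$, and the scale is $(2/z_0''(m_*))^{1/3}N^{2/3}$. The hypotheses are that $\|S\|$, $|m_*|$ and $1/z_0''(m_*)$ are bounded, and that $m_*$ stays away from $-1/s$ for all nonzero eigenvalues $s$ of $S$. Here $z_0(-v)=f_{\alpha_N,\delta_1}(\psi_{\alpha_N}(v))$, $m_*=-v_*$ and $\psi_{\alpha_N}'(v_*)=L_N$. So the scale is $\gamma_NN^{2/3}$, and the hypotheses follow from Definition \ref{def_regular} and \eqref{eq_cont}.

\medskip\noindent
\textbf{(F2) Gaussian rigidity} \cite[Lemma 2.6 and Theorem 3.8]{Y}. \emph{The measure $\rho$ of $(\alpha_N,\beta_N)$ has density $c_N\sqrt x+\rO(x)$ at $L_N-x$, with $c_N\asymp1$. Let $q_j$ be its upper $(j-1)/N$ quantile. There is $c>0$ such that, for every $\epsilon>0$, with probability tending to one $|\lambda_j-q_j|\le j^{-1/3}N^{-2/3+\epsilon}$ for all $j\le cN$.}

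The hypotheses in \cite{Y} are that $\|S\|$ and $\|A\|$ are bounded, that neither ESD concentrates at $0$, and that $1+\|A\|m_1(L_N)$ and $1+\|S\|m_2(L_N)$ are bounded below by a positive constant. They hold by Definition \ref{def_regular}, \eqref{eq_cont} and Lemma \ref{lem_edge}. We need one consequence. For $j\asymp N^{1/6}$, (F2) gives $\lambda_j=L_N-(3j/(2c_NN))^{2/3}+\ro_{\PP}(N^{-2/3})$. The edge can therefore be read off from the spectrum:
\begin{equation}\label{eq_readoff}
L_N=\tfrac13(4\lambda_j-\lambda_{8j})+\ro_{\PP}(N^{-2/3}),\qquad j=\lceil N^{1/6}\rceil.
\end{equation}

\noindent
\textbf{(F3) Asymptotic freeness} \cite{CS,V}. \emph{The ESD $\kappa_N$ of $C$ converges weakly in probability to $\kappa=\mu\boxtimes\nu\in\mathcal M$, and $\chi_\kappa(w)=\frac{1+w}{w}\chi_\mu(w)\chi_\nu(w)$ for small $w>0$.}

\medskip
To apply (F1) with population covariance $C$, we need a bound on $\|C\|$. We obtain it from the first moment of a rank one spherical integral, a device used for large deviations by Guionnet and Ma\"ida \cite{GM} and by Mergny and Potters \cite{MP}.

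\begin{lemma}\label{lem_norm}
We have $f_{\kappa,\delta_1}=f_{\mu,\nu}$ near $w_0$, and there is $\zeta>\chi_\kappa(w_0)$ such that $\PP(\zeta\|C\|\ge1)\to0$.
\end{lemma}

\begin{proof}
The function $g(w)=(1+w)/f_{\mu,\nu}(w)$ is analytic with $g'>0$ on $[0,w_0]$. Choose $w_0<w_1<w_2$ so close together that $g'>0$ on $[0,w_2]$ and the inequalities of Definition \ref{def_regular} still hold at $w_2$. By (F3), $g^{-1}$ continues $\psi_\kappa$ analytically along $[0,g(w_2)]$. Pringsheim's theorem gives $\|\kappa\|g(w_2)<1$, and so $\chi_\kappa=g$ on $[0,w_2]$. As $\chi_{\delta_1}(w)=w/(1+w)$, this proves the first claim. Set $\zeta=g(w_1)$ and $k=\lceil Nw_2/2\rceil$.

For a positive semidefinite $H$ and a standard Gaussian vector $\mathbf g$, put $M_j(H)=\E_{\mathbf g}(\mathbf g^*H\mathbf g/2)^j/j!$. Then
\begin{equation}\label{eq_moments}
\sum_{j\ge0}M_j(H)u^j=\det(I-uH)^{-1/2},\qquad\E M_k(C)=\frac{M_k(S)M_k(A)}{M_k(I)}.
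\end{equation}
The second identity holds because $OA^{1/2}\mathbf g$ has a uniform direction, independent of its length. For $\alpha\in\mathcal M$ define
\[
J_\alpha(w)=-\int_0^w\log\chi_\alpha(x)\,\rd x=-w\log\chi_\alpha(w)-\int\log(1-s\chi_\alpha(w))\,\rd\alpha(s).
\]
The two expressions agree because they have the same derivative and vanish at $0$.

\emph{Upper bound.} We have $M_k(S)\le u^{-k}\det(I-uS)^{-1/2}$ with $u=\chi_\mu(w_2)$. This gives $\frac2N\log M_k(S)\le J_\mu(w_2)+\ro(1)$, and similarly for $A$. By Stirling's formula $\frac2N\log M_k(I)\to J_{\delta_1}(w_2)$. Since $J_\mu+J_\nu-J_{\delta_1}=J_\kappa$ on $[0,w_2]$, \eqref{eq_moments} and Markov's inequality yield
\begin{equation}\label{eq_upper}
\tfrac2N\log M_k(C)\le J_\kappa(w_2)+\ro_{\PP}(1).
\end{equation}

\emph{Lower bound.} Let $C'$ be $C$ with all eigenvalues above $1/g(w_2)$ replaced by $0$. Its ESD also tends to $\kappa$ in probability. On the event $\zeta\|C\|\ge1$ the top eigenvalue is among those replaced. The coefficients of $(1-x)^{-1/2}$ up to order $k$ are at least $1/(2k+1)$, so on this event
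\[
\zeta^kM_k(C)\ge\frac1{2k+1}\sum_{j\le k}\zeta^jM_j(C').
\]
The weights $\zeta^jM_j(C')$, $j\ge0$, have total mass $\det(I-\zeta C')^{-1/2}$. After normalization their mean is $\frac N2(\psi_\kappa(\zeta)+\ro_{\PP}(1))=\frac N2(w_1+\ro_{\PP}(1))$. By Markov's inequality the indices $j\le k$ carry at least a fraction $1-w_1/w_2-\ro_{\PP}(1)$ of the mass. Hence, on the same event,
\begin{align*}
\tfrac2N\log M_k(C)&\ge J_\kappa(w_1)-(w_2-w_1)\log\zeta-\ro_{\PP}(1)\\
&=J_\kappa(w_2)+\int_{w_1}^{w_2}\log\frac{g(x)}{g(w_1)}\,\rd x-\ro_{\PP}(1).
\end{align*}
The integral is a positive constant. By \eqref{eq_upper}, the probability of the event tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm_gauss}}

Let $N=\max(p,n)$ and $r=p/N$. The ratio $r$ has a positive limit, because the mass $n/p$ of $\nu_A$ does. Pad $\Sigma$ and $A$ with zeros to $N\times N$ matrices $S$ and $A$, and let $Z$ be $N\times N$ with entries of variance $1/N$. This multiplies the eigenvalues and both functions $\psi$ by $r$. It therefore replaces $L$ by $rL$ and $\gamma$ by $r^{-1/3}\gamma$, and it preserves regular convergence. So we are in the setting of Section \ref{sec_tools}, and we must show that $\gamma_NN^{2/3}(\lambda_1-L_N)\Rightarrow F_1$.

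The law of the square matrix $M=ZA^{1/2}O$ is invariant under orthogonal multiplication on both sides. By the singular value decomposition it is then invariant under transposition, so $M\eqd OA^{1/2}Z$. This is an instance of the weak commutation relation of Ipsen and Kieburg \cite{IK}. The $\lambda_j$ are the eigenvalues of $M^*SM$, and
\[
M^*SM\eqd Z^*CZ.
\]
We may therefore take the $\lambda_j$ to be the eigenvalues of $C^{1/2}ZZ^*C^{1/2}$, with $C$ independent of $Z$.

By (F3) and Lemma \ref{lem_norm}, every subsequence has a further one along which, almost surely, $(\kappa_N,\delta_1)$ converges regularly to $(\kappa,\delta_1)$. As $f_{\kappa,\delta_1}=f_{\mu,\nu}$ near $w_0$, \eqref{eq_cont} gives $\gamma(\kappa_N,\delta_1)/\gamma_N\to1$. Applying (F1) conditionally on $C$, we get
\[
\gamma_NN^{2/3}\big(\lambda_1-L(\kappa_N,\delta_1)\big)\Rightarrow F_1.
\]
Finally, apply \eqref{eq_readoff} twice to the same eigenvalues: unconditionally for the pair $(S,A)$, and conditionally on $C$ for the pair $(C,I)$. This gives $L(\kappa_N,\delta_1)-L_N=\ro_{\PP}(N^{-2/3})$, and the theorem follows. \qed

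\end{document}
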